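# Doubly Exponentially Short Edges and Other Lower Bounds for Minkowski-Type Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any $n$ sites, some power diagram divides the unit cube into regions of prescribed volumes. We prove lower bounds for determining this diagram exactly, all for the uniform distribution. In the unit square, rational sites and areas of $O(n)$ bits can force an edge of length $2^{-2^{\Omega(n)}}$. When the prescribed areas move along a line segment, the diagram can pass through $2^{\Omega(n)}$ adjacency graphs. Both bounds are optimal up to the constants hidden in $\Omega$, and both examples carry over to the three-dimensional polytopes of Minkowski's theorem. We also show that one phase of the insertion algorithm of Aurenhammer, Hoffmann, and Aronov can cause $\Omega(n^2)$ combinatorial changes, as those authors suspected. Finally, in the unit cube of any fixed dimension $d\ge3$, deciding whether two regions are adjacent is at least as hard as PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit.

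**Key Words.** Power diagrams, Minkowski's theorem, Semi-discrete optimal transport, Lower bounds.

## 1. Introduction

This paper examines the limits of exact computation for power diagrams with prescribed region volumes.

Let $S$ be a set of $n$ *sites* in $\mathbb R^d$, with real weights $w(s)$. Their *power diagram* gives each point $p$ of the unit cube to a site minimizing $|p-s|^2-w(s)$. Two regions are *adjacent* if they share a $(d-1)$-dimensional face. This defines the *adjacency graph* on the vertex set $S$. Aurenhammer, Hoffmann, and Aronov [3] proved that any positive *capacities* with sum 1 occur as the region volumes for suitable weights. The resulting partition is the least-squares assignment of the cube to the sites. They related this to Minkowski's theorem, by which a convex polytope is determined up to translation by its *facet vectors*, the outer unit normals multiplied by the facet areas.

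For a finite point set in place of the cube, [3] gives an exact polynomial-time algorithm in the plane. For the continuous problem it gives an iterative method. Much better iterations are now available [10], [11], together with stability estimates for the regions [4]. Gritzmann and Hufnagel [8] showed that Minkowski's polytope can be approximated in polynomial time in every fixed dimension. The closest earlier lower bounds known to us are the #P-hardness results of [8] and of Taşkesen, Shafieezadeh-Abadeh, and Kuhn [14]. Both need unbounded dimension, as they rest on the hardness of computing volumes.

We show that the exact diagram is badly behaved already in dimensions two and three. Our main tool is a ring of four planar regions that squares a number and hands the result to a smaller ring inside it.

In Section 3, nested rings produce an edge of positive length at most $2^{-2^{n/4-1}}$ from input numbers of $O(n)$ bits. A root bound shows that this is optimal up to the constant in the top exponent. Thus an iteration may deliver exponentially many correct digits and still have the wrong diagram. The example extends to three-dimensional polytopes.

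In Section 4, the same rings fold an interval repeatedly. As four capacities vary linearly, the diagram runs through $2^{(n-4)/6}$ adjacency graphs. No method that maintains the diagram while shifting capacity along such a segment can therefore run in polynomial time. That section also settles the question in [3, Section 4] on the number of changes in one phase of the insertion algorithm.

In Section 5, a three-dimensional construction processes many numbers at once. It shows that deciding adjacency is PosSLP-hard for $d\ge3$. The distribution is still uniform on the cube, so only the sites and capacities carry information.

Several ideas are borrowed. Repeated squaring is the usual source of doubly exponential bounds, for instance for order types [7] and polynomial systems [9]. Miltzow and Schmiermann [12] simulate multiplication by a second-order Taylor term on tiny numbers, and Etessami and Yannakakis [6] prove PosSLP-hardness for systems of fixed-point equations. Exponentially long parametric paths are known for network flows from Zadeh's example [15]. Our folding argument is the standard symbolic dynamics of a quadratic map. What is new is the realization of these mechanisms by volume constraints alone. The obstacle is that a change in one region normally reaches all other regions to first order, and so drowns the squares.

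## 2. The Potential Function

We describe a weighted site by the affine function $\langle s,p\rangle+u_s$, with *offset* $u_s=(w(s)-|s|^2)/2$. Let $f$ be the maximum of these functions on a convex polytope $\Omega$. The region of $s$ is the part of $\Omega$ where its function equals $f$. The *potential*
$$E(u)=\int_\Omega f(p)\,dp$$
has the following standard properties [3], [5], [10].

1. $E$ is convex, and $\partial E/\partial u_s$ is the volume of the region of $s$.
2. For positive capacities with sum $\operatorname{vol}\Omega$, offsets realizing them exist and are unique up to a common constant.
3. If all regions have positive volume, the Hessian of $E$ is a Laplacian of the adjacency graph with positive edge weights. It is thus positive definite modulo constants.

To identify the diagram for given capacities, it therefore suffices to exhibit offsets with the right gradient. We may use any affine coordinates on the offsets modulo constants, since prescribing the partial derivatives in these coordinates amounts to prescribing the capacities. A rational box may replace the unit cube, by rescaling the axes.

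Adding a function $g$ raises $E$ by the volume of its *cap*
$$\{(p,t): p\in\Omega,\ f(p)\le t\le g(p)\}.$$
If several new functions exceed $f$ on disjoint sets, their contributions add. For an affine function $a$ we write $\bar a=t-a(p)$, and for a number $x$ we write $x_+=\max(x,0)$.

## 3. Short Edges

**THEOREM 1.** *For every $K\ge1$ there are $n=4K+4$ planar sites and positive capacities, given by rationals of $O(n)$ bits, whose power diagram in the unit square has an edge of positive length at most $2^{-2^K}$. There is also a three-dimensional polytope with $n+1$ rational facet vectors of $O(n)$ bits that has such an edge.*

We begin with two consecutive rings. Put
$$O_e(x,y)=\max(|x+y|+e,\ |x-y|-e),\qquad T(x,y)=\Bigl(\frac x4+\frac y3,\ \frac x4-\frac y3\Bigr).$$
Then $|\det T|=1/6$, $\|T^{-1}\|<3$, and
$$O_b(T(x,y))=\max(|x|/2+b,\ 2|y|/3-b).$$
For $(s,b,e)$ near $(1,0,0)$ define
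$$C(s,b,e)=\int_{\mathbb R^2}(s+O_b\circ T-O_e)_+ .$$
Subscripts on $C$ denote partial derivatives.

**LEMMA 1.** *We have $C_e=O(|e|)$. The equation $C_s=36/5$ determines $s$ near $1$ as a continuous function of $(b,e)$, and for this $s$,*
$$s=1+O(|b|+e^2),\qquad C_b=-\tfrac{12}5+32b-\tfrac43e^2+O(b^2+e^4).$$

PROOF. The reflection $y\mapsto-y$ shows that $C$ is even in $e$. The derivative $C_e$ is a difference of polygon areas and is Lipschitz. This gives the first claim.

Split the support of the integrand according to which term attains $O_b\circ T$. Let $A$ be the area belonging to $|x|/2+b$, and $A'$ the remaining area. Then $C_s=A+A'$ and $C_b=A-A'$. The first set consists of two congruent parts, one of them given by
$$x\ge0,\qquad \tfrac43|y|-4b\le x\le 2(s+b)-2|y+e|.$$
One of the two parts of the second set is given by
$$y\ge0,\qquad \tfrac34|x|+3b\le y\le3(s-b)-3|x+e|.$$
For positive $c,p,q$ and small $e$,
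$$\int(c-p|y|-q|y+e|)_+\,dy=\frac{c^2-pqe^2}{p+q}.$$
The conditions $x\ge0$ and $y\ge0$ remove triangles of area $12b_+^2$ and $12(-b)_+^2$, respectively. Hence
$$A=\tfrac{12}5(s+3b)^2-\tfrac85e^2-24b_+^2,\qquad A'=\tfrac{24}5(s-2b)^2-\tfrac65e^2-24(-b)_+^2 .$$
Solving $A+A'=36/5$ gives $s=1+b/3+7e^2/36+O(b^2+e^4)$. Substituting into $A-A'$ proves the lemma. □

So if both areas are held at their values for $(1,0,0)$, the inner parameter $b$ is approximately $e^2/24$. We now iterate this effect.

Let $\theta>0$ be a sufficiently small rational constant. In the error estimates below, implied constants are independent of $\theta$ and $K$. For $0\le k\le K$, *ring $k$* consists of the four affine pieces of
$$F_k(p)=h_k+O_{e_k}(T^kp),$$
where
$$h_0=0,\qquad h_{k+1}-h_k=\theta^{k+1}s_k,\qquad e_k=24\,\theta^{k+2}\xi_k .$$
Here $s_k$ is near 1 and $|\xi_k|\le4$. The sites do not depend on these parameters. We call the resulting diagram the *tower*. Its domain $\Omega$ is either the square $[-1,1]^2$ or the rectangle $\{F_0\le h\}$ with $h=\sqrt{4+e_0^2}$. The rectangle has area $2(h^2-e_0^2)=8$.

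**LEMMA 2.** *For either domain there are continuous functions $R_0,\dots,R_K$ on $[-4,4]^{K+1}$ with*
$$R_0=O(\theta|\xi_0|),\qquad R_{k+1}=O\bigl(\theta(|\xi_{k+1}|+\xi_k^2)\bigr),$$
*and a vector $c(\tau,\beta)$, with the following property. Whenever*
$$\xi_0=\tau+R_0(\xi),\qquad \xi_{k+1}=\xi_k^2-\beta+R_{k+1}(\xi)\quad(0\le k<K),\tag{1}$$
*the tower with parameters $\xi$ and suitable $s_k$ has positive region areas $c(\tau,\beta)$. The vector $c$ is affine in $(\tau,\beta)$, with rational coefficients of $O(K)$ bits for fixed $\theta$. Only its entries for ring $0$ depend on $\tau$.*

PROOF. In the coordinates $q=T^kp/\theta^{k+1}$, the difference $F_{k+1}-F_k$ equals $\theta^{k+1}(s+O_b(Tq)-O_e(q))$ with
$$(s,b,e)=(s_k,\ 24\theta^2\xi_{k+1},\ 24\theta\xi_k).$$
Write $C^{(k)}$ for $C$ at this point. In these coordinates the set $\Omega_k=\{F_{k+1}>F_k\}$ contains the disk of radius $1/2$ about the origin and lies in the disk of radius 4. The set $\Omega_{k+1}$ lies in the disk of radius $12\theta$. So these sets are nested inside $\Omega$, all regions have positive area, and
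$$E=\int_\Omega F_0+\sum_{k<K}6^k\theta^{3k+3}C^{(k)} .$$

Opposite regions of a ring have equal areas. All areas are therefore determined by the derivatives of $E$ in the $s_k$ and $e_k$, taken with $\Omega$ held fixed. The former give the areas of the sets $\Omega_k$. The latter give the difference in area between the two pairs of opposite regions in each ring.

Choose $s_k$ so that $C_s^{(k)}=36/5$. Next,
$$\frac{\partial E}{\partial e_{k+1}}=6^k\theta^{2k+2}\bigl[C_b^{(k)}+6\theta^2C_e^{(k+1)}\bigr],$$
where the last term is absent for $k=K-1$. By Lemma 1 the bracket equals
$$-\tfrac{12}5+768\,\theta^2(\xi_{k+1}-\xi_k^2-R_{k+1})$$
with $R_{k+1}$ as claimed. We prescribe the value $-12/5-768\,\theta^2\beta$ for it.

Finally, the derivative of $\int_\Omega F_0$ in $e_0$ is $4e_0(2-|e_0|)$ for the square and $4e_0(h-|e_0|)$ for the rectangle. Adding $\theta^2C_e^{(0)}$ gives $\partial E/\partial e_0=192\,\theta^2(\xi_0-R_0)$. We prescribe the value $192\,\theta^2\tau$. □

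PROOF OF THEOREM 1. Take $\beta=0$ and $\tau=1/8$. The right-hand sides of (1) map $[-1/4,1/4]^{K+1}$ continuously into itself, so Brouwer's theorem gives a solution. The bounds on the $R_k$ imply
$$0<\xi_0\le\tfrac14,\qquad \tfrac12\xi_k^2\le\xi_{k+1}\le2\xi_k^2 .$$
Hence $0<\xi_K\le2^{-2^K}$. As $e_K>0$, two opposite regions of ring $K$ share an edge. In the coordinates $T^Kp$ its endpoints are $\pm(e_K,-e_K)$. Its length is thus positive and at most $3^{K+1}e_K\le\xi_K$. Shrinking $[-1,1]^2$ to the unit square proves the first assertion.

For the second, use the rectangle and the polytope $\{(p,t):f(p)\le t\le h\}$. Its facet vectors are $(0,0,8)$ and $c_s\cdot(s,-1)$ for the sites $s$. The edge above the short segment is horizontal and has the same length. □

Replacing $e_K$ by $-e_K$ changes the weights by less than $2^{-2^K}$, yet it changes the adjacency graph. We next show that edges cannot be essentially shorter.

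**THEOREM 2.** *Suppose that $n$ planar sites and positive capacities in the unit square, or the $n$ facet vectors of a three-dimensional polytope, are given by rationals of at most $L$ bits. Then every edge has length at least $2^{-L\,2^{O(n)}}$.*

PROOF. Let $u^*$ be the solution, with one offset fixed at 0. Express each vertex of its diagram as an affine function of $u$, by intersecting two of the lines that define it. Impose the linear equations saying that all incidences at the vertices persist. Near $u^*$ they preserve the combinatorial type, so areas and squared edge lengths are quadratic polynomials in $u$. Add the area equations. By uniqueness, $u^*$ is an isolated real solution of this system. After clearing denominators, the coefficients are at most $2^{O(nL)}$.

We use the following case of [9, Theorem 1]. Consider an isolated real solution of $m$ integer equations of degree at most 2 in $n\ge2$ variables, and a further integer polynomial of degree at most 2. Suppose all coefficients are bounded by $H\ge2n+2m$. Then the value of that polynomial at the solution is either zero or at least $(2^{4+n/2}H)^{-n4^n}$ in absolute value. Applied to a squared edge length, this gives the claim.

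For a polytope, use the right-hand sides of the facet inequalities as variables. Fix three of them to remove translations, and use the uniqueness in Minkowski's theorem [13]. □

## 4. Counting Combinatorial Changes

Suppose that the capacities move linearly while the sites stay fixed. Newton's method follows such a path in the limit of strong damping. For polytopes, the corresponding operation is linear interpolation of facet vectors with common directions, known as Blaschke addition [13].

**THEOREM 3.** *For every $K\ge1$ there are $n=6K+4$ planar sites and a segment of positive capacity vectors along which the power diagram in the unit square has at least $2^K$ different adjacency graphs. Only four capacities vary. Likewise, there is a segment of three-dimensional polytopes with $n+1$ fixed facet normals and linearly varying facet areas that has at least $2^K$ different adjacency graphs on these normals.*

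PROOF. We add sites to the tower that display the sign of $\xi_k$ for each $k<K$. Work in the coordinates $q=(x,y)$ from the proof of Lemma 2, with heights shifted by $h_k$ and divided by $\theta^{k+1}$. Among the pieces of rings $k+1$ and $k$ are
$$P=\tfrac x2+s+b,\quad Q=\tfrac{2y}3+s-b,\quad U=x+y+e,\quad U'=x-y-e .$$
The edge between $P$ and $U$ ends at the region of $U'$ near $(2,0)$, and at the region of $Q$ near $(4/5,3/5)$. No other function attains the maximum near this edge. We have the identity
$$5\bar U'+6\bar Q=6\ell+12\bar P-\bar U,\qquad \ell=s+3b+\tfrac23e .$$

Add a *probe*, namely the affine function whose cap is cut off by
$$5\bar U'+(\bar P+\bar U)/\theta\le6\rho ,$$
where $\rho$ is a new variable near 1. Add also its mirror image in the origin. The cap lies close to the edge. It is the tetrahedron with $\bar P,\bar U,\bar U'\ge0$, less the part where $\bar Q<0$. By the identity, that part is the tetrahedron
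$$\bar P,\ \bar U,\ -\bar Q\ge0,\qquad -6\bar Q+(\theta^{-1}+12)\bar P+(\theta^{-1}-1)\bar U\le6(\rho-\ell).$$
The two probes thus add a term $\kappa\,[\rho^3-\kappa'(\rho-\ell)_+^3]$ to $C$, where $0<\kappa=O(\theta^2)$ and $\kappa'=1/((1+12\theta)(1-\theta))<1$. The probe is adjacent to $Q$ exactly if $\rho>\ell$.

Prescribe the derivative in $\rho$ by
$$\rho^2-\kappa'(\rho-\ell)_+^2=1 .$$
This determines $\rho$ as a $C^1$ function of $\ell$ near 1, and $\rho>\ell$ exactly if $\ell<1$. The derivatives of the new term in $s,b,e$ are $O(\theta^2(1-\ell)^2)$, with Lipschitz constant $O(\theta^2)$.

Prescribe all other derivatives as before. Then $s_k$ is still a continuous function of $\xi$, and
$$s_k=1+O(\theta^2),\qquad \ell=1+16\theta\xi_k+O(\theta^2).$$
The new terms in the equations are therefore $O(\theta^4)$. Consequently (1) again describes towers with areas $c(\tau,\beta)$, now with continuous errors $R_k=O(\theta)$. As before, $c$ is affine in $\tau$, and $\tau$ affects only ring 0.

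Take $\beta=6$, and let $\sigma\in\{-1,1\}^K$ be arbitrary. Since $|R_k|\le1$, the formulas
$$\xi_k'=\sigma_k\sqrt{6+\xi_{k+1}-R_{k+1}(\xi)}\quad(k<K),\qquad \xi_K'=0$$
map $[-4,4]^{K+1}$ continuously into itself. A fixed point solves (1) with $\tau=\xi_0-R_0(\xi)$, and it has $\sigma_k\xi_k\ge1$ for $k<K$. In its diagram, probe $k$ is adjacent to the corresponding region $Q$ exactly if $\sigma_k=-1$.

We have found $2^K$ different graphs on the line $\tau\mapsto c(\tau,6)$. The capacities are positive at these points, and hence between them. The polytopes are obtained from the rectangle as in Theorem 1. □

For planar diagrams, Theorem 3 is optimal up to the constant in the exponent. An adjacency graph drawn with straight segments between the sites has no crossings, and $n$ points carry only $2^{O(n)}$ such graphs [1].

We turn to the finite problem. The algorithm of [3, Section 4] starts with zero weights and inserts the points one at a time. If a region overflows, its site starts a set $D$. The weights in $D$ decrease at a common rate until a point held by $D$ reaches an outside region. If that region is full, its site joins $D$ and the decrease continues. Otherwise the phase ends. An $O(n^2)$ bound on the number of changes in a phase is stated in [3], where it is suspected to be tight.

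**THEOREM 4.** *One phase of the planar insertion algorithm can create $\Omega(n^2)$ different edges, even if all capacities are $1$.*

PROOF. Let $n=2k+1$, $R=5k^3$, and $\varepsilon=1/(10k)$. The sites are
$$a_j=(j,0)\quad(0\le j\le k),\qquad b_i=R\cdot(-i,i^2)\quad(1\le i\le k).$$
First insert $q_j=(j+\frac12-\varepsilon,0)$ for $0\le j\le k$. For $1\le i<k$, insert a point very far away in direction $(-2i,-1)$. The unique extreme site in that direction is $b_i$, so this point stays with $b_i$ throughout. So far the weights are zero, and every site except $b_k$ is full.

Now insert the origin, which overfills $a_0$. Let $t$ be the total decrease so far, and add $t$ to all weights. A site $s$ that joins $D$ at time $t_s$ then competes for a point $p$ with the score
$$2\langle s,p\rangle-|s|^2+\min(t,t_s).$$
The points $q_j$ bring $a_j$ into $D$ at time $2j\varepsilon$. The site $b_i$ reaches the origin at time $t_i=|b_i|^2$. It reaches no $q_j$ earlier, because its score there is negative while that of $a_j$ is not. So $b_1,\dots,b_{k-1}$ join in turn, and the phase ends at time $t_k$.

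Consider the line $x=j$, with $j\ge1$, at time $t_i$. Among the sites $a_0,\dots,a_k$ the strict winner is $a_j$, with score $j^2+2j\varepsilon$. For $l\le i$, the score of $b_l$ reaches this value at height
$$y_l=\frac jl+\frac{j^2+2j\varepsilon}{2Rl^2}\le k+1,$$
which strictly decreases with $l$. For $l>i$, the score of $b_l$ at $(j,y_i)$ is at most $2Rk^2(k+1)-R^2<0$. Thus $(j,y_i)$ lies in the regions of $a_j$ and $b_i$ only, and these regions share an edge. All $k^2$ such pairs occur during the phase, whereas the initial diagram has $O(k)$ edges. □

## 5. Hardness in Three Dimensions

An instance of PosSLP is a straight-line program that starts from the constant 1 and uses $+,-,\times$. The question is whether its output is positive. Every decision problem solvable in polynomial time with unit-cost real arithmetic and rational constants is Turing reducible to PosSLP. This includes comparing sums of square roots [2].

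**THEOREM 5.** *Fix $d\ge3$. Given rational sites and positive rational capacities with sum $1$, consider the power diagram with these region volumes in $[0,1]^d$. Deciding whether two given regions are adjacent is PosSLP-hard under polynomial-time many-one reductions.*

It suffices to treat $d=3$, since we can take the product with a cube. We stack layers of parallel strips in alternating directions. Each layer stores a vector in its strip widths. Thin regions between the layers make each vector depend quadratically on the preceding one.

Given $W,K\ge1$, put $N=3W$, $D=10N^2$, and $\Omega=[0,N]^2\times[0,(K+1)D]$. Let $V$ be the space of vectors $(v_0,\dots,v_{N-1})$ with sum zero. For $v\in V$ put
$$\varphi_j(x)=jx-\tfrac12j(j+1),\qquad \varphi^v=\max_{0\le j<N}(\varphi_j+v_j).$$
For $v=0$, piece $j$ is maximal on $[j,j+1]$. For small $v$ and $i\in I=\{1,4,\dots,N-2\}$, piece $i$ is maximal on an interval of width $1+\omega_i(v)$, where
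$$\omega_i(v)=2v_i-v_{i-1}-v_{i+1}.$$

There are four kinds of sites. All variables introduced below are at most $10^{-3}$ in absolute value.

*Layers.* For $0\le k\le K$, let $v^k\in V$ and $Z_k=h_k+kz-Dk(k+1)/2$, where $h_0=0$. The differences $o_k=h_{k+1}-h_k$ serve as variables. Layer $k$ consists of the functions $\varphi_j(x)+v^k_j+Z_k$ for $0\le j<N$, with $y$ in place of $x$ if $k$ is odd. Let $A_k$ be their maximum.

Layers $k$ and $k+1$ meet within distance $N^2$ of the height $(k+1)D$. Hence $\max_kA_k=A_0+\sum_k(A_{k+1}-A_k)_+$. Consecutive layers vary in independent directions, so
$$\int_\Omega(A_{k+1}-A_k)_+=\frac{N^2}2\Bigl[\bigl((K-k)D+o_k+\mu(v^{k+1})-\mu(v^k)\bigr)^2+\operatorname{var}(v^{k+1})+\operatorname{var}(v^k)\Bigr].\tag{2}$$
Here $\mu(v)$ and $\operatorname{var}(v)$ are the mean and variance of $\varphi^v$ on $[0,N]$. They are polynomials of degree at most 2 and 4, and $\mu$ has no linear part on $V$.

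*Rods.* There is a rod for each $k<K$ and $i\in I$. We describe it for even $k$; for odd $k$, exchange $x$ and $y$. Denote the pieces of layers $k$ and $k+1$ by $a_j$ and $b_j$, and abbreviate $\omega=\omega_i(v^k)$ and $v=v^{k+1}$. With new variables $p_0,\dots,p_N$, the rod consists of the functions
$$r_j=\tfrac12\bigl(a_i+\psi_j(y)+Z_{k+1}\bigr),\qquad \psi_j(y)=(j-\tfrac12)y-\tfrac12j^2+\tfrac12+p_j .$$
The function $g=\max_j\psi_j-\varphi^v$ is a zigzag with slopes $\pm1/2$. Its peaks have heights $\frac12+\pi_j$ for $0\le j\le N$, and its valleys have heights $\frac14+\lambda_j$ for $0\le j<N$. Here
$$\pi_j=p_j-\tfrac12(v_{j-1}+v_j),\qquad \lambda_j=\tfrac12(p_j+p_{j+1})-v_j,$$
with the convention $v_{-1}=v_0$ and $v_N=v_{N-1}$. We have
$$2\bigl(\max_jr_j-\max(A_k,A_{k+1})\bigr)=g(y)-(A_k-a_i)-|A_{k+1}-A_k| .$$
Wherever this is positive, $A_k-a_i$ is the distance from $x$ to strip $i$, and it is less than $0.6$. So different rods are disjoint. Integrating the excess over $z$ and $x$ gives $(1+\omega)g^2/2+g^3/3$. Integrating over $y$, we find that the rod adds
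$$\sum_{j=0}^{N-1}\Bigl[\Psi(\tfrac12+\pi_j)+\Psi(\tfrac12+\pi_{j+1})-2\Psi(\tfrac14+\lambda_j)\Bigr],\qquad \Psi(g)=\frac{(1+\omega)g^3}3+\frac{g^4}6,\tag{3}$$
to the potential.

*Needles.* Each rod carries a constant vector $\gamma=\gamma^{k,i}\in V$, to be chosen later, with entries in $[-\frac12,\frac12]$. For each $0\le j<N$ and each sign we put a needle along the edge where $r_j$, $r_{j+1}$, and $a_{i\pm1}$ meet. Its cap is cut off by
$$(\bar r_j+\bar r_{j+1})/m+\bar a_{i\pm1}/m'\le1+\sigma ,$$
where $\sigma$ is a new variable. The constants $m=m_\pm$ and $m'$ are given by
$$m_+=\tfrac1{20},\quad m_-=\tfrac1{10},\quad L_\pm=\tfrac14+m_\pm,\quad \tfrac23m^2m'=\nu(1\pm\gamma_j)L_\pm,\quad \nu=10^{-5}.$$
In particular $m'<0.01$. The edge ends at the regions of $a_i$ and $b_j$, and
$$\bar a_i+\bar b_j=\tfrac14+\lambda_j+\bar r_j+\bar r_{j+1}.$$

Suppose that the cut inequality holds and these five barred quantities are nonnegative. Then $|y-j-\frac12|<\frac14$, the coordinate $x$ is within $0.4$ of the relevant side of strip $i$, and $|a_i-b_j|<0.4$. At such points no other layer or rod function matters. So these inequalities describe the cap, and different needles are disjoint.

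The coordinates $(\bar r_j,\bar r_{j+1},\bar a_{i\pm1},\bar a_i)$ have Jacobian $1/4$ in absolute value. In them the cap lies over a tetrahedron, with fibers of length $\frac14+\lambda_j+\bar r_j+\bar r_{j+1}$. Its volume is therefore
$$\nu(1\pm\gamma_j)L_\pm\Bigl[(\tfrac14+\lambda_j)(1+\sigma)^3+\tfrac12m_\pm(1+\sigma)^4\Bigr].\tag{4}$$

*The probe.* Let $a_0,a_1,a_2$ now be the first three pieces of layer $K$, and put $w=1+\omega_1(v^K)$. Then $\bar a_0+\bar a_2=w+2\bar a_1$. The last site has its cap cut off by
$$\bar a_0+2\bar a_1+\bigl((K+1)D-z\bigr)\le\rho,$$
with $\rho-1$ as its variable. The cap is a prism of length $N$ over a tetrahedron whose tip $\bar a_2<0$ is removed. Its volume is
$$N\bigl[\rho^3/12-(\rho-w)_+^3/24\bigr].\tag{5}$$
The probe is adjacent to $a_2$ exactly if $\rho>w$.

All regions have positive volume, and our variables are affine coordinates on the offsets modulo constants. For $k<K$, collect $o_k$ and the variables of the rods and needles between layers $k$ and $k+1$ into a vector $q^k$. Put $q^K=\rho-1$ and $v^{K+1}=0$. Then
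$$E=\sum_{k=0}^KE_k(v^k,q^k,v^{k+1}).$$
Each $E_k$ is a polynomial of degree at most 4, apart from the truncated cube in (5).

**LEMMA 3.** *After shifting each $q^k$ by a linear function of $(v^k,v^{k+1})$, the quadratic part of $E$ is*
$$\sum_k\tfrac12\langle H_kv^k,v^k\rangle+\sum_kQ_k(q^k).$$
*These forms are positive definite, and the $H_k$ do not depend on the vectors $\gamma$. The cubic terms that are quadratic in $v^k$ and linear in $v^{k+1}$ add up to*
$$\sum_{i\in I}\omega_i(v^k)^2\,\langle\gamma^{k,i},Mv^{k+1}\rangle ,$$
*where $M$ is an invertible rational linear map of $V$, independent of the vectors $\gamma$.*

PROOF. Definiteness is property 3 of Section 2. We shift $q^k$ by its stationary value for the quadratic part, which removes all products of $q$ with $v$ from that part. It remains to evaluate $E$ at these stationary values. Since $\mu$ has no linear part, the stationary value of $o_k$ is zero, and (2) mixes $v^k$ with $v^{k+1}$ only in degree 4. So consider one rod with its needles.

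The quadratic part of the bracket in (4) is $3\lambda_j\sigma+3L_\pm\sigma^2$. It is stationary at $\sigma=-\lambda_j/(2L_\pm)$. There the terms of degree 2 and 3 in (4) are
$$(1\pm\gamma_j)\bigl(-\tfrac34\nu\lambda_j^2+\chi_\pm\lambda_j^3\bigr),\qquad \chi_\pm=\nu\,\frac{16L_\pm+1}{32L_\pm^2}.$$
Note that $\chi_+\ne\chi_-$. In the sum over both signs, $\gamma_j$ cancels from the quadratic term. Together with (3), the quadratic part becomes
$$\sum_{j=0}^{N-1}\Bigl[\tfrac34(\pi_j^2+\pi_{j+1}^2)-(\tfrac58+\tfrac32\nu)\lambda_j^2+\tfrac14\omega(\pi_j+\pi_{j+1})-\tfrac18\omega\lambda_j\Bigr].\tag{6}$$

Write $p_j=\alpha+p_j^\circ$ with $\sum_j(p^\circ_j+p^\circ_{j+1})=0$. Then $\pi_j=\alpha+\pi_j^\circ$ and $\lambda_j=\alpha+\lambda_j^\circ$. Because $v\in V$,
$$\sum_j(\pi_j^\circ+\pi_{j+1}^\circ)=\sum_j\lambda_j^\circ=0.\tag{7}$$
Thus (6) splits into $N[(\frac78-\frac32\nu)\alpha^2+\frac38\omega\alpha]$ and a form in $(p^\circ,v)$. At the stationary point, $\alpha=-\vartheta\omega$ for a constant $\vartheta>0$, and $p^\circ$ depends on $v$ alone. No product of $\omega$ with $v$ remains, which proves the first assertion.

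At this point $\lambda^\circ=M_0v$ for a linear map $M_0:V\to V$. Suppose that $M_0v=0$, and take $\omega=0$. Then $\lambda=0$, and stationarity of (6) in each $p_j$ gives $\pi=0$. These equations successively yield $p_0=v_0=p_1=v_1=\cdots$, so $v=0$. Hence $M_0$ is invertible.

The terms of type $\omega^2v$ that do not involve $\gamma$ are multiples of the sums in (7), and vanish. The others come from $(\chi_+-\chi_-)\sum_j\gamma_j(-\vartheta\omega+\lambda_j^\circ)^3$. The lemma follows with $M=3\vartheta^2(\chi_+-\chi_-)M_0$. □

From now on $\|\cdot\|$ is the maximum norm, and vectors are squared componentwise. Let $\omega:V\to\mathbb R^I$ have components $\omega_i$. For $X\in\mathbb R^I$, define $\iota X\in V$ by placing $X_i/2$ at the positions $i\in I$, zeros elsewhere, and subtracting the mean. Then $\omega\iota$ is the identity, $\|\iota\|\le1$, and $\|\omega\|\le4$.

**LEMMA 4.** *Given rational $W\times W$ matrices $B_0,\dots,B_{K-1}$ and $X\in\mathbb Q^I$, one can compute in polynomial time the vectors $\gamma$ and an integer $\Lambda\ge1$ with the following property. For rational $0<\varepsilon\le1/\Lambda$ one can compute in polynomial time positive capacities whose diagram satisfies*
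$$\|U_0-\varepsilon\,\iota X\|\le\Lambda\varepsilon^2,\qquad \|U_{k+1}-\iota B_k\,\omega(U_k)^2\|\le\Lambda\|U_k\|^3,\tag{8}$$
*where $U_k=\eta v^k$ for a constant $\eta>0$. The probe is adjacent to $a_2$ exactly if $\omega_1(U_K)<0$.*

PROOF. Define $\gamma^{k,i}$ by
$$M^{\mathsf T}\gamma^{k,i}=-\eta\,H_{k+1}\,\iota(\text{column $i$ of }B_k).$$
Since $M$ and $H_{k+1}$ do not depend on $\gamma$, this is a linear system. Some $\eta>0$ with polynomially many bits makes all entries at most $1/2$ in absolute value. The sites are now fixed. Below, $O^*$ hides factors $2^{\mathrm{poly}}$, where the polynomial is in the input size and does not depend on $\varepsilon$.

Choose the capacities so that the equation to be solved is
$$\nabla E=\nabla E(0)+\nabla\,\langle(\varepsilon/\eta)H_0\iota X,\ v^0\rangle .$$
The Hessian at 0 is a positive definite rational matrix of polynomial size, so its inverse is $O^*(1)$. Near 0 the Hessian is $O^*(1)$-Lipschitz. For $\varepsilon\le2^{-\mathrm{poly}}$, strong convexity therefore gives a solution of norm $O^*(\varepsilon)$, inside the range where our formulas hold. In particular, the capacities are positive.

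Use the shifted variables of Lemma 3, and put $n_k=\|v^k\|$. The equation for $q^k$ gives $\|q^k\|=O^*((n_k+n_{k+1}+\|q^k\|)^2)$. Hence $\|q^k\|=O^*(n_k^2+n_{k+1}^2)$. The equation for $v^{k+1}$ then gives
$$v^{k+1}=\eta\,\iota B_k\,\omega(v^k)^2+O^*\bigl(n_k^3+n_kn_{k+1}+n_{k+1}^2+n_{k+2}^2\bigr).$$
If $n_{k+2}\le n_{k+1}$, the last three error terms can be absorbed on the left. This yields $n_{k+1}=O^*(n_k^2)$, and so $n_{k+1}\le n_k$ for small $\varepsilon$. Since $n_{K+1}=0$, downward induction proves these bounds for all $k$, with one common factor. The whole error is thus $O^*(n_k^3)$, and (8) follows for a suitable $\Lambda=2^{\mathrm{poly}}$.

The equation for the probe is $\rho^2-\frac12(\rho-w)_+^2=1$. It shows that $\rho>w$ exactly if $w<1$. □

PROOF OF THEOREM 5. Replace the output $r$ of the given program by $1-2r$. We obtain a program with registers $R_0=1,R_1,\dots,R_m$, where $R_m$ is a nonzero integer that is negative exactly for yes-instances.

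Index $I$ by the pairs $0\le a\le b\le m$, with $(m,m)$ corresponding to $i=1$. Let $X^{(l)}$ have entries $R_a+R_b$ after $l$ instructions, counting registers not yet computed as zero. Then $\|X^{(l)}\|\le G=2^{2^m+1}$, and
$$R_aR_b=\tfrac18\bigl(4X_{ab}^2-X_{aa}^2-X_{bb}^2\bigr).$$
Copying, adding, and subtracting can be written as $R_0R_a$ and $R_0R_a\pm R_0R_b$. Hence $X^{(l+1)}=B^{(l)}(X^{(l)})^2$ for explicit matrices $B^{(l)}$ with absolute row sums at most 3.

We precede the computation by $J=2m+2$ steps that only shrink the signal. Put $K=J+m$. For $k<J$ define $B_k$ by $B_kY=\frac14Y_{00}X^{(0)}$, and let $B_{J+l}=B^{(l)}$. Apply Lemma 4 with $X=X^{(0)}$, and take $\Gamma=1000\Lambda$ and $\varepsilon=1/(2\Gamma)$. Define scales by $\varepsilon_0=\varepsilon$ and
$$\varepsilon_{k+1}=\tfrac14\,\omega_{00}(U_k)^2\quad(k<J),\qquad \varepsilon_{k+1}=\varepsilon_k^2\quad(k\ge J).$$
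Let $\Delta_k=\|U_k/\varepsilon_k-\iota X^{((k-J)_+)}\|$. Then $\Delta_0\le\Lambda\varepsilon\le1/8$.

If $k<J$ and $\Delta_k\le1/8$, then $X^{(0)}_{00}=2$ and (8) give
$$\tfrac12\varepsilon_k^2\le\varepsilon_{k+1}\le2\varepsilon_k^2,\qquad \Delta_{k+1}\le54\Lambda\varepsilon_k\le\tfrac18 .$$
So $0<\varepsilon_k\le\Gamma^{-2^k}$ for all $k$. In particular, $\Delta_J$ and all $\varepsilon_k$ with $k\ge J$ are at most $\delta=\Gamma^{1-2^{J-1}}$.

If $k\ge J$ and $\Delta_k\le1$, then (8) gives
$$\Delta_{k+1}\le48G\Delta_k+8\Lambda G^3\delta\le\Gamma G^3\max(\Delta_k,\delta).$$
Now $G^3\le\Gamma^{2^m+1}$ and $2^{J-1}\ge m(2^m+2)+2$. By induction, $\Delta_k\le(\Gamma G^3)^m\delta\le1/\Gamma$ for $J\le k\le K$.

Thus $\omega_1(U_K)/\varepsilon_K$ differs from $2R_m$ by at most $4/\Gamma$, and has the same sign. By Lemma 4, the probe is adjacent to $a_2$ exactly for yes-instances. □

## 6. Concluding Remarks

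Our bounds concern the exact combinatorial structure, and they do not conflict with fast approximation. In particular, Theorem 3 applies to methods that follow every change of the diagram. It does not bound the number of Newton steps, since one step may skip many changes.

Three questions are left open here. Is adjacency PosSLP-hard in the unit square? The planar tower passes only one number from ring to ring. Is it PosSLP-hard for Minkowski's polytopes in some fixed dimension? Section 5 relies on walls that cannot move. Finally, our towers use capacities of very different sizes. Can doubly exponentially short edges occur when all capacities are equal?
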